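\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\amin}{\underline{a}}

\title{A Near-Optimal Oracle Inequality for\\ Black-Box Tuning of Reversible MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to tune a sampler over $K$ reversible kernels, such as a grid of
Hamiltonian Monte Carlo settings, when the criterion is asymptotic variance and
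the poor settings may mix arbitrarily slowly or not at all. We consider a bounded
function and allow restarts from an initial law with square-integrable density
relative to the target. Given an expected budget of $n$ unit-cost steps and
$\eta\in(0,1]$, our algorithm has root mean squared error at most
$(1+\eta)\sigma_k/\sqrt n+\tilde O(K\tau_k/(\eta n))$, simultaneously for every
kernel $k$ with finite relaxation time $\tau_k$ and asymptotic variance
$\sigma_k^2$. It is told neither quantity. For large $K/\eta$ and $n$, no
black-box algorithm can improve the coefficient $K/\eta$ by more than logarithmic
factors. By contrast, a black-box algorithm that settles on a single kernel after
$m$ steps has worst-case error at least of order $m^{-1/2}$, however long it then
runs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The purpose of tuning a Markov chain Monte Carlo (MCMC) sampler is to estimate
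expectations as accurately as if the best setting had been known in advance.
\citet{wang13} pursue this for Hamiltonian Monte Carlo (HMC) by running a
black-box optimizer over a finite grid of step sizes and trajectory lengths. They
name asymptotic efficiency as the natural objective. Since it depends on
correlations at all lags, they optimize a proxy instead, a cost-adjusted form of
the jumping distance of \citet{pasarica10}. They also argue that stopping the
adaptation can leave the sampler with a poor setting. Their theorem establishes
ergodicity on a compact space. It leaves open whether the efficiency of the best
setting can be reached, at what price, and whether stopping does provable harm.

Most of the subsequent theory also concerns validity. Central limit theorems,
ergodicity and error bounds are typically derived from conditions that hold
simultaneously for all kernels in the family
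\citep{andrieu06,roberts07,laitinen24,brown24,hofstadler26}. A grid of HMC
settings, which usually contains unstable step sizes, need not meet such
conditions. Objectives built from autocorrelations were proposed by
\citet{andrieu01} and \citet{mahendran12}. We know of no finite-budget comparison
with the asymptotic variance of the best kernel that allows the other kernels to
mix badly.

The closest result is that of \citet{neufeld14}. They allocate effort among $K$
sources of \emph{independent, unbiased} estimates with a bandit rule, and come
within $\tilde O(K^{1/2}n^{-3/2})$ of the best mean squared error.
\citet{shaloudegi19} carry the idea over to separate Markov chains, using a Stein
discrepancy in place of the variance. Variance is a treacherous criterion for
Markov chains, because a chain confined to part of the space can look excellent.
Nor can we first check which kernels mix, since estimating a spectral gap takes a
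run whose length grows with the number of states \citep{hsu15}.

After fixing the setting in section~\ref{sec:setting}, we contribute the
following.
\begin{itemize}
\item We give a tuning algorithm that does not try to identify the best kernel.
It \emph{merges} kernels that it cannot tell apart, and tests the mixtures over
longer and longer horizons (section~\ref{sec:algorithm}).
\item For bounded functions and reversible kernels, we prove that its error is
within a factor $1+\eta$ of the asymptotic error of any kernel with a spectral
gap, plus a remainder of order $1/n$ up to logarithms
(section~\ref{sec:analysis}). The bound involves the gap of that kernel alone.
The state space enters only through this gap and the logarithm of the warmness
of the initial law. Unequal costs are allowed.
\item For unit costs and large $K/\eta$ and $n$, we show that the coefficient of
the remainder is optimal up to logarithms among black-box algorithms
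(section~\ref{sec:price}).
\item We show that no such guarantee is possible for black-box algorithms that
settle early on one kernel, keep a separate chain for each kernel, or follow a
fixed schedule (section~\ref{sec:restricted}).
\end{itemize}

\section{Hamiltonian Samplers and Their Efficiency}
\label{sec:setting}

Let $P_1,\dots,P_K$ be Markov kernels on a space $\mathcal X$, each reversible
with respect to a probability measure $\pi$. A step of $P_k$ has a known cost
$c_k\ge1$. In the guiding example, $k$ indexes a pair $(\epsilon,L)$. The kernel
draws a fresh momentum, takes a uniformly random number of leapfrog steps of size
$\epsilon$ from $\{1,\dots,L\}$, and applies the Metropolis rule \citep{wang13}.
It is reversible for every $\epsilon$, stable or not, and its mean number of
leapfrog steps is $c_k=(L+1)/2$.

We wish to estimate $\mu=\pi(f)$ for a given $f:\mathcal X\to[0,1]$. Inner
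products are those of $L^2(\pi)$. For a Markov operator $P$, we write $\|P\|$ for
its norm on the mean-zero subspace $L^2_0(\pi)$. With $(X_t)$ the stationary
chain of $P_k$, put
\[
g_k=1-\|P_k\|,\qquad
\sigma_k^2=\lim_{m\to\infty}\frac1m\Var\sum_{t=1}^m f(X_t),\qquad
v_k=c_k\sigma_k^2 .
\]
A budget $n$ spent entirely on $P_k$ gives an average with asymptotic standard
error $\sqrt{v_k/n}$. For HMC, $\Var_\pi(f)/v_k$ is the effective sample size per
leapfrog step, the measure that \citet{wang13} report in their experiments.

Chains are started from a law $\nu$ with $\|d\nu/d\pi\|_{L^2(\pi)}\le M<\infty$.
A \emph{black-box algorithm} holds a current state and takes a sequence of
actions. An action either \emph{restarts} from an independent draw from $\nu$, at
cost $1$, or applies some $P_k$, at cost $c_k$. The first action is a restart.
After each action the algorithm sees the value of $f$ at the new state. Its
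choices may depend on these values and on its own randomness. It knows the costs,
but not $M$, the $g_k$ or the $v_k$. It has \emph{budget $n$} if its expected
total cost is at most $n$ on every problem. It finally returns
$\hat\mu\in[0,1]$, and we write $\err=(\E(\hat\mu-\mu)^2)^{1/2}$.

\section{Adaptation by Merging}
\label{sec:algorithm}

Suppose that two kernels perform equally well over a short horizon. One of them
may be hiding a slow mode, so choosing between them is risky. Their equal mixture
is safer. If either kernel has a large gap then so does the mixture, and the
short horizon becomes informative about its long-run variance. Merging halves the
number of candidates and at worst halves the gap. We can therefore double the
horizon at each round while the cost of a round stays the same.

Fix an integer $n\ge2$ and $\eta\le1/10$. By repeating kernels we may assume
$K=2^H$. We use three constructions.

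\paragraph{Background.} This is the continuous-time chain with generator
$\mathcal L=\sum_k(P_k-I)/(Kc_k)$. Its expected cost per unit time is $1$.

\paragraph{Leaves.} For $B\ge2c_k$, the procedure $Q_{k,B}$ takes
$j=2\lfloor B/(2c_k)\rfloor$ steps $X_0,\dots,X_j$ of $P_k$, at cost at most $B$,
and outputs
\[
S=\frac1j\sum_{t=1}^j\frac{f(X_{t-1})+f(X_t)}2 .
\]
A \emph{mixture} of procedures picks one of them afresh at random each time it is
applied.

\paragraph{Padding.} The procedure $Q^u$ runs the background for time $u/2$,
applies $Q$, and runs the background for time $u/2$ again. Its output is that of
$Q$.

\medskip
Variances are measured on pairs of chains, which removes the unknown mean. If two
independent chains each apply a procedure $b$ times, with outputs $S_t$ and
$S_t'$, their \emph{discrepancy} is
\begin{equation}
\label{eq:Z}
Z=\frac1{2b}\Big(\sum_{t=1}^b(S_t-S'_t)\Big)^2\in[0,b/2].
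\end{equation}

Let $\ell=10\lceil\log_2n\rceil$, so that $e^{-\ell}\le n^{-10}$, and let
$C_0=3\cdot10^7$. A \emph{scale} is a power of two $B\ge2$ with
$C_0KB\ell^4\le\eta n$. It is a guess at what it costs a good kernel to mix. For
each scale set
\[
\amin_B=\frac{C_0K^2B\ell^8}{\eta n}\in[1/n,\,K\ell^4].
\]
Algorithm~\ref{alg:trial} tries to build a mixture whose variance is not much
larger than a proposed level $a\in[\amin_B,\amin_B+1]$.

\begin{algorithm}[t]
\caption{Trial$(B,a)$}
\label{alg:trial}
\begin{algorithmic}[1]
\STATE Set $\theta=(\amin_B/a)^{1/3}/(10\ell)$, $R=144K\ell$ and
$N=\lceil3R\ell/(\theta^2a)\rceil$.
\STATE Put $Q_{k,B}$ on leaf $k$ of a complete binary tree, leaving it empty if
$B<2c_k$. Leaves have level $0$.
\FOR{$i=0,\dots,H$}
\STATE Set $b_i=1+\lceil2^{i+3}/\theta\rceil$ and $t_i=(1+\theta)^{4i}a$.
\STATE Generate $N$ pairs of chains, all independent. Each chain restarts, runs
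the background for time $KB$, and then visits the nonempty nodes of level $i$ in
a fixed order, applying each $b_i$ times.
\STATE For each such node compute its discrepancies $Z_1,\dots,Z_N$. It
\emph{passes} if $\max_rZ_r\le R$ and $N^{-1}\sum_rZ_r\le(1+\theta)t_i$.
Otherwise empty it.
\STATE If $i<H$, give each node of level $i+1$ the equal mixture of its nonempty
children, if it has any.
\ENDFOR
\STATE If the root is empty, fail. If it holds $Q$, succeed and return $Q^u$ with
$u=(\theta+\eta)B$, its nominal cost $\kappa=B+u$, and its \emph{claimed
variance} $\alpha=(1+\theta)^{4(H+1)}a$.
\end{algorithmic}
\end{algorithm}

A trial at too small a scale can return a false claim, and we do not know which
scales are too small. Algorithm~\ref{alg:main} therefore keeps adapting while it
samples. It follows the best claim, in runs of doubling length, until those runs
refute it.

\begin{algorithm}[t]
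\caption{Adaptive sampler}
\label{alg:main}
\begin{algorithmic}[1]
\FOR{each scale $B$}
\STATE Run Trial$(B,\amin_B+1)$. If it succeeds, bisect on the grid
$\amin_B+\{0,1/n,\dots,1\}$ until a trial has succeeded at a level $a$ such that
$a=\amin_B$ or a trial has failed at $a-1/n$. The procedure returned at this
level $a$ is the \emph{finalist} of scale $B$.
\ENDFOR
\FOR{each finalist, in increasing order of $A=\kappa\alpha$}
\FOR{$J=1,2,4,\dots$}
\STATE \emph{Run.} Two independent chains each restart, run the background for
time $\eta J\kappa$, and apply the finalist $J$ times. Each output has weight
$\kappa$, so the run has weight $w=2J\kappa$.
\STATE \emph{Audit.} For a power of two $b\le J$, let $\hat W_b$ be the mean
discrepancy over the $J/b$ consecutive blocks of length $b$. Move on to the next
finalist if, for some power of two $b\in[K/\eta,J/2]$,
\[
2\hat W_{2b}-\hat W_b>\big(\sqrt\alpha+15\,b\sqrt{\ell/J}\big)^2 .
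\]
\ENDFOR
\ENDFOR
\STATE \emph{Stopping.} If a run would take the total weight above $(1-4\eta)n$,
make it with the largest $J\ge0$ that fits, and stop. Return the weighted mean of
the outputs of all runs, or $1/2$ if there are none.
\end{algorithmic}
\end{algorithm}

Several ingredients are borrowed. The shrinking field of candidates recalls
successive halving \citep{karnin13}, although we halve it by merging. Holding a
candidate to its own claim is a device from bandit model selection
\citep{pacchiano20}. The audit statistic is a batch-means form of the flat-top
window \citep{politis95,liu18}.

\section{Analysis of the Error}
\label{sec:analysis}

The analysis rests on two definitions.

\begin{definition}[Segment]
Consider a procedure $Q$ that moves a state $X$ to a state $X'$ and outputs
$S\in[0,1]$. Let $P_Q$ be its transition operator and $\gap(Q)=1-\|P_Q\|$. It is
\emph{symmetric} if $(X,S,X')$ and $(X',S,X)$ have the same law when $X\sim\pi$.
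It is a \emph{segment} if, in addition, $\E S=\mu$ and $P_Q$ is positive
semidefinite.
\end{definition}

Leaves are segments, since $P_k$ is reversible and $j$ is even. Mixtures and
paddings of segments are segments.

Apply a segment repeatedly from stationarity, with outputs $S_1,S_2,\dots$, and
let $h(x)=\E[S\mid X=x]-\mu$. By symmetry,
\[
r_l:=\operatorname{Cov}(S_1,S_{1+l})=\langle h,P_Q^{l-1}h\rangle,\qquad l\ge1 .
\]
This sequence is nonnegative and nonincreasing, a property of the kind exploited
by \citet{geyer92}.

\begin{definition}[Variances]
For a segment $Q$, an integer $b\ge1$ and $\rho\ge0$, let
\[
W_b(Q)=\Var S+2\sum_{l\ge1}(1-l/b)_+\,r_l,\qquad
V_\rho(Q)=\Var S+2\sum_{l\ge1}(1+\rho)^{-l}r_l,\qquad V(Q)=V_0(Q).
\]
\end{definition}

Thus $W_b=b^{-1}\Var(S_1+\dots+S_b)$, which is the stationary mean of the
discrepancy \eqref{eq:Z}. It increases to the asymptotic variance $V$ as
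$b\to\infty$.

We can now state the main result.

\begin{theorem}[Oracle inequality]
\label{thm:main}
Consider the setting of section~\ref{sec:setting}, with $n\ge2$ and
$\eta\in(0,1]$. Put $\tau_k=c_k/g_k$ if $c_k$ is a power of two (in particular if
$c_k=1$), and $\tau_k=c_k/g_k+c_k/\eta$ otherwise. Algorithm~\ref{alg:main}, run
with parameter $\eta/20$, has budget $n$. For an absolute constant $C$, it
satisfies
\[
\err\le\min_{k:\,g_k>0}\left\{(1+\eta)\sqrt{\frac{v_k}n}
+C\,\frac{K\tau_k}{\eta n}\,\log(Mn)\log^4n\right\}.
\]
\end{theorem}

In the proof, $\eta\le1/20$ denotes the parameter of the algorithm. Using it in
the definition of $\tau_k$, and rounding $K$ up to a power of two, only changes
$C$. Fix a kernel $*$ with $g_*>0$, and write $\tau=\tau_*$ and $v=v_*$. Since
every $I-P_k$ is positive semidefinite,
\begin{equation}
\label{eq:background}
-\mathcal L\succeq\frac1{K\tau}I\quad\text{on }L^2_0(\pi).
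\end{equation}

\subsection{Merging and concentration}

The first lemma is the reason the algorithm works. It bounds the asymptotic
variance of a mixture by finite-horizon variances of its components, which need
not be ergodic. It uses the classical variational formula behind comparisons of
reversible chains \citep{kipnis86,caracciolo90}.

\begin{lemma}[Merging]
\label{lem:merge}
Let $b\ge2$.
\begin{enumerate}
\item[(a)] If $Q$ is a mixture of segments $Q_1,\dots,Q_m$ and
$\gap(Q)\ge\gamma>0$, then
\[
V(Q)\le\Big(1+\frac2{(b-1)\gamma}\Big)\max_jW_b(Q_j).
\]
\item[(b)] For any segment $Q$ we have $\|P_{Q^u}\|\le e^{-u/(K\tau)}$. If
$u\ge2K\tau/(b-1)$, then $V(Q^u)\le W_b(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho=2/(b-1)$. We first show that every segment satisfies
\begin{equation}
\label{eq:VW}
V_\rho\le W_b .
\end{equation}
The sequence $d_l=(1-l/b)_+-(1+\rho)^{-l}$ is concave on $[0,b]$, vanishes at
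$0$, and is negative for $l\ge b$. Also $\sum_{l\ge1}d_l=(b-1)/2-1/\rho=0$. So
there is $l_0\ge1$ with $d_l\ge0$ for $l\le l_0$ and $d_l\le0$ for $l>l_0$. As
$r_l$ is nonincreasing, $\sum_ld_lr_l=\sum_ld_l(r_l-r_{l_0})\ge0$, which is
\eqref{eq:VW}.

(a) We have
\begin{align*}
V_\rho(Q)&=\E(S-\mu)^2+2\langle h,(1+\rho-P_Q)^{-1}h\rangle\\
&=\E(S-\mu)^2+2\sup_{\phi\in L^2_0(\pi)}
\big\{2\langle h,\phi\rangle-\langle\phi,(1+\rho-P_Q)\phi\rangle\big\}.
\end{align*}
Each of $\E(S-\mu)^2$, $h$ and $P_Q$ is affine under mixing. Hence $V_\rho$ is
convex, and \eqref{eq:VW} gives $V_\rho(Q)\le\max_jW_b(Q_j)$. For
$\lambda\le1-\gamma$ we have
$(1-\lambda)^{-1}\le(1+\rho/\gamma)(1+\rho-\lambda)^{-1}$. By the spectral
theorem, $V(Q)\le(1+\rho/\gamma)V_\rho(Q)$.

(b) Let $F=e^{u\mathcal L/2}$, which is invertible because $\mathcal L$ is
bounded. Padding replaces $P_Q$ by $FP_QF$ and $h$ by $Fh$, and leaves $\Var S$
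unchanged. The norm bound follows from \eqref{eq:background}. On $L^2_0(\pi)$ we
also have $F^{-2}\succeq e^{u/(K\tau)}I\succeq(1+\rho)I$. Therefore
\[
F(I-FP_QF)^{-1}F=(F^{-2}-P_Q)^{-1}\preceq(1+\rho-P_Q)^{-1},
\]
and so $V(Q^u)\le V_\rho(Q)\le W_b(Q)$.
\end{proof}

Next is a Bernstein inequality in the style of \citet{lezaud98}. We prove it
because our outputs are attached to transitions rather than to states.

\begin{lemma}[Concentration]
\label{lem:bernstein}
Apply a symmetric procedure with gap at least $\gamma>0$ repeatedly from
stationarity, and suppose $\Var S\le s^2$. For every $y>0$, with probability at
least $1-2e^{-y}$,
\[
\Big|\sum_{t=1}^b(S_t-\E S)\Big|\le6s\sqrt{by/\gamma}+8y/\gamma .
\]
\end{lemma}

\begin{proof}
Let $|\lambda|\le\gamma/4$ and $\psi=e^{\lambda(S-\E S)}-1$. Then
$|\psi|\le2|\lambda||S-\E S|$ and $0\le\E\psi\le\lambda^2s^2$. The operator
$T\phi(x)=\E[(1+\psi)\phi(X')\mid X=x]$ is self-adjoint and preserves positivity.
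Its norm on $L^2(\pi)$ is thus the supremum of $\langle\phi,T\phi\rangle$ over
unit vectors. Writing $\phi_0=\phi-\pi(\phi)$, we get
\[
\langle\phi,T\phi\rangle\le1-\gamma\|\phi_0\|^2+\lambda^2s^2
+4|\lambda|s\|\phi_0\|+2|\lambda|\|\phi_0\|^2\le1+9\lambda^2s^2/\gamma .
\]
The centered sum has moment generating function
$\langle1,T^b1\rangle\le\exp(9b\lambda^2s^2/\gamma)$. Now use Markov's inequality
with $|\lambda|=\min\{\gamma/4,\sqrt{\gamma y/(9bs^2)}\}$.
\end{proof}

\subsection{The trials}

Let $B_*$ be the least power of two with $B_*\ge10\tau\log(Mn)$. We may assume
that $B_*$ is a scale. Otherwise, for large enough $C$, the bound to be proved
exceeds $1$.

A \emph{burn-in} is the background run that follows a restart in line~5 of
Algorithm~\ref{alg:trial} or in a run of Algorithm~\ref{alg:main}. By
\eqref{eq:background}, a burn-in of duration at least $KB_*$ ends within total
variation distance $Me^{-B_*/\tau}\le n^{-10}$ of $\pi$. We analyze the
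\emph{ideal} algorithm, in which each such burn-in ends in an independent exact
draw from $\pi$, and account for the difference at the end.

In an ideal trial at a scale $B\ge B_*$, the nodes of a level are fixed before
its chains are generated, and all of them preserve $\pi$. So, given the past, the
discrepancies of a node $Q$ of level $i$ are independent copies of a variable $Z$
with mean $W_{b_i}(Q)$.

\begin{lemma}[Tests]
\label{lem:test}
In an ideal trial at a scale $B\ge B_*$, the following hold for a node $Q$ of
level $i$, conditionally on the past.
\begin{enumerate}
\item[(a)] If $W_{b_i}(Q)\le t_i$ and $\gap(Q)\ge1/(2K)$, the node passes with
probability at least $1-5Ne^{-\ell}$.
\item[(b)] If $W_{b_i}(Q)>(1+\theta)^3t_i$, it passes with probability at most
$e^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $b=b_i$ and $\gamma=1/(2K)$. A centered block sum is at most $b$ in
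absolute value, and $\min\{b,8\ell/\gamma\}\le3\sqrt{b\ell/\gamma}$. By
Lemma~\ref{lem:bernstein} with $s=1/2$, all $2N$ centered sums are at most
$6\sqrt{b\ell/\gamma}$ in absolute value, except with probability
$4Ne^{-\ell}$. In that case every $Z_r\le72\ell/\gamma=R$. By the multiplicative
Chernoff bound, the mean of the $\min\{Z_r,R\}$ exceeds $(1+\theta)t_i$ with
probability at most $\exp(-N\theta^2t_i/(3R))\le e^{-\ell}$.

(b) If $\E\min\{Z,R\}\ge(1+\theta)^2t_i$, the lower Chernoff bound shows that the
node passes with probability at most $\exp(-N\theta^2t_i/(2R))\le e^{-\ell}$.
Otherwise $\E(Z-R)_+\ge\theta a$. Since $Z\le b_i/2\le5K/\theta$, this forces
$\PP(Z>R)\ge\theta^2a/(5K)$. The chance that no $Z_r$ exceeds $R$ is then at most
$\exp(-N\theta^2a/(5K))\le e^{-\ell}$.
\end{proof}

Say that a test \emph{errs} if a node as in (a) does not pass, or a node as in
(b) does.

\begin{lemma}[Finalists]
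\label{lem:finalists}
Suppose that no test errs at the scales $B\ge B_*$. Then every finalist of such a
scale satisfies $V\le\alpha$. Moreover, scale $B_*$ has a finalist, and its value
$A=\kappa\alpha$ is at most $\bar A$, where
\[
\sqrt{\bar A}=(1+\eta)^2\sqrt v+\frac{3\sqrt{C_0}\,KB_*\ell^4}{\eta\sqrt n}.
\]
\end{lemma}

\begin{proof}
A root $Q$ that passes has $W_{b_H}(Q)\le(1+\theta)^3t_H\le\alpha$. Since
$u\ge\theta\tau\ge2K\tau/(b_H-1)$, Lemma~\ref{lem:merge}(b) gives
$V(Q^u)\le\alpha$.

Now take $B=B_*$. The leaf $Q_{*,B}$ takes $j$ steps, with $jc_*=B$ if $c_*$ is a
power of two. In the other case $jc_*\ge B-2c_*\ge B/(1+\eta)$, because
$B\ge4c_*/\eta$. In both cases $jg_*\ge1$, so this leaf has gap at least $1/2$.
Its asymptotic variance $a_*=\sigma_*^2/j$ satisfies
\[
Ba_*\le(1+\eta)v,\qquad a_*\le\frac1{2jg_*}\le1 .
\]

We claim that every trial with $a\ge a_*$ succeeds. We show by induction that the
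level-$i$ ancestor $Q_i$ of leaf $*$ is nonempty before its test, gives that leaf
weight at least $2^{-i}$, and has $V(Q_i)\le t_i$. This holds for $i=0$. If it
holds for $i$, then $\gap(Q_i)\ge2^{-i-1}\ge1/(2K)$ and $W_{b_i}(Q_i)\le t_i$, so
$Q_i$ passes. If $i<H$, the parent $Q_{i+1}$ then gives leaf $*$ weight at least
$2^{-i-1}$, and has gap at least $2^{-i-2}$. Each child in this mixture has
passed, and so has $W_{b_i}\le(1+\theta)^3t_i$. Lemma~\ref{lem:merge}(a) gives
\[
V(Q_{i+1})\le\Big(1+\frac{2^{i+3}}{b_i-1}\Big)(1+\theta)^3t_i\le t_{i+1}.
\]
This completes the induction. In particular the root passes.

It follows that a finalist exists, and that the bisection ends at a level
$a\le\max\{\amin_B,a_*+1/n\}\le a_*+\amin_B$. Put $x=Ba$ and $x_0=B\amin_B$, so
that $x\le(1+\eta)v+x_0$. Since $H+1\le\ell$ and $10\ell\theta\le1$,
\[
A\le(1+\eta)(1+\theta)^{5\ell}x\le(1+\eta)(1+10\ell\theta)x
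=(1+\eta)\big(x+x^{2/3}x_0^{1/3}\big).
\]
Moreover,
\[
x^{2/3}x_0^{1/3}=(\eta x)^{1/3}\big(\sqrt{xx_0/\eta}\big)^{2/3}
\le\eta x+\sqrt{xx_0/\eta}.
\]
Hence
$\sqrt A\le\sqrt{1+\eta}\,\big((1+\eta)\sqrt x+\sqrt{x_0/\eta}\big)
\le(1+\eta)^2\sqrt v+3\sqrt{x_0/\eta}=\sqrt{\bar A}$.
\end{proof}

\subsection{The audits}

\begin{lemma}[Audits]
\label{lem:audit}
Let two independent stationary chains apply a segment $Q$ for $J$ steps, where
$2b$ divides $J$ and $\|P_Q\|^b\le1/2$. Put $\zeta=b\sqrt{\ell/J}$ and
$\hat U=2\hat W_{2b}-\hat W_b$. With probability at least $1-4e^{-\ell}$, both of
the following hold.
\begin{enumerate}
\item[(a)] If $V(Q)\le\alpha$, then $\hat U\le(\sqrt\alpha+15\zeta)^2$.
\item[(b)] If $\|P_Q\|^b\le\eta$ and $\hat U\le(\sqrt\alpha+15\zeta)^2$, then
$\sqrt{V(Q)}\le(1+\eta)(\sqrt\alpha+50\zeta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $V=V(Q)$. One block of the pair of chains, with output $2Z/b\in[0,1]$, is a
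symmetric procedure for $\pi\otimes\pi$ with gap at least $1/2$. The variance of
its output is at most its mean, $2W_b/b\le2V/b$. Lemma~\ref{lem:bernstein},
applied to the $J/b$ blocks, gives $|\hat W_b-W_b|\le6\zeta\sqrt V+8\zeta^2$
except with probability $2e^{-\ell}$. The same holds for blocks of length $2b$,
with $2\zeta$ in place of $\zeta$. Thus, for $U=2W_{2b}-W_b$,
\[
|\hat U-U|\le30\zeta\sqrt V+72\zeta^2 .
\]
In $U$, the term $2r_l$ has weight $1$ for $l\le b$, and a weight in $[0,1]$ for
$l>b$. Therefore
\[
0\le V-U\le2\langle h,P_Q^b(I-P_Q)^{-1}h\rangle\le\|P_Q\|^bV .
\]
So $\hat U\le(\sqrt V+15\zeta)^2$, which gives (a). Under the assumptions of (b),
$s=\sqrt{(1-\eta)V}$ satisfies
$s^2-32\zeta s-72\zeta^2\le(\sqrt\alpha+15\zeta)^2$. Completing the square gives
$s\le\sqrt\alpha+50\zeta$, and $(1-\eta)^{-1/2}\le1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
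\emph{Cost.} Charge $1$ for a restart, $B$ for a leaf, and its duration for a
background run. These charges dominate the expected costs. If there is no scale,
nothing is spent. Otherwise, in any trial, $a\le2K\ell^4$ implies
$3R\ell/(\theta^2a)\ge1$, and so $N\le864K\ell^2/(\theta^2a)$. Also
$b_i\le10\cdot2^i/\theta$. One level is therefore charged at most
\[
2N\big(1+KB+2^{-i}Kb_iB\big)\le\frac{24NKB}\theta
\le\frac{24\cdot864\cdot10^3\,K^2B\ell^5}{\amin_B}\le\frac{\eta n}{\ell^3}.
\]
There are at most $\ell$ scales, $\ell$ trials per scale and $\ell$ levels per
trial, so the trials are charged at most $\eta n$. There are at most $\ell^2$
runs, charged at most $2\ell^2+(1+\eta)(1-4\eta)n\le(1-\eta)n$ in all. The total
charge never exceeds $n$.

\emph{The good event.} In particular there are at most $n$ restarts and $n$
tests, and $N\le n$. The real and ideal algorithms can thus be coupled to agree
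except with probability $n^{-9}$. For the ideal algorithm, let $G$ be the event
that no test errs at the scales $B\ge B_*$, and that the conclusions of
Lemma~\ref{lem:audit} hold in every audit comparison to which that lemma applies.
There are at most $\ell^3\le n$ comparisons, so $\PP(G^c)\le9n^{-8}$.

On $G$, the finalist of scale $B_*$ is never abandoned. Indeed, a comparison at
block length $b\ge K/\eta$ requires $J\ge2K/\eta$, so the burn-in lasted at least
$KB_*$. By Lemma~\ref{lem:merge}(b), the operator $P$ of this finalist has
$\|P\|^b\le e^{-B_*/\tau}\le1/2$. Lemmas~\ref{lem:finalists}
and~\ref{lem:audit}(a) now apply. Hence, on $G$, every finalist that is used has
$A\le\bar A$, and the algorithm ends by its stopping rule. The total weight is
then at least $(1-5\eta)n$, because $2\kappa\le4B\le\eta n$ at every scale.

\emph{Long runs.} Put $\Lambda=KB_*\ell/\eta$, and call a run \emph{long} if its
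weight is $w\ge32\Lambda$. Its burn-ins last $\eta w/2\ge KB_*$, so its chains
are stationary. We claim that on $G$, a long run of a finalist $Q$ satisfies
\begin{equation}
\label{eq:run}
\sqrt{w\kappa V(Q)}\le(1+\eta)\sqrt{w\bar A}+440\Lambda\sqrt\ell .
\end{equation}
If $Q$ has scale $B\ge B_*$, this follows from $\kappa V(Q)\le A\le\bar A$.

If $B<B_*$, let $b$ be the least power of two with $b\ge\Lambda/B$. Then
$K/\eta\le b\le2\Lambda/B$, and $\|P_Q\|^b\le e^{-\ell}\le\eta$ by
Lemma~\ref{lem:merge}(b). The run has length $J'=w/(2\kappa)\ge8\Lambda/B\ge4b$.
It was therefore preceded by a run of $Q$ of length $J\ge J'/2\ge2b$, which
survived its audit. The burn-ins of that run lasted at least
$2\eta bB\ge KB_*$. Lemma~\ref{lem:audit}(b) gives
$\sqrt{V(Q)}\le(1+\eta)(\sqrt\alpha+50b\sqrt{\ell/J})$. Multiplying by
$\sqrt{w\kappa}\le2\kappa\sqrt J$, and using $b\kappa\le4\Lambda$, proves
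\eqref{eq:run}.

\emph{Summing the errors.} For run $r$, let $\xi_r=\kappa\sum(S-\mu)$, summed
over the outputs of both chains. Then $\hat\mu-\mu$ is $\sum_r\xi_r$ divided by
the total weight. Since $|\xi_r|\le w_r$, the runs that are not long contribute
at most $32\Lambda\ell^2$ to this sum.

Let $I_r$ indicate that run $r$ takes place, is long and satisfies
\eqref{eq:run}. This is determined before the run begins. When $I_r=1$, the
variable $\xi_r$ has conditional mean zero and conditional variance
$2\kappa^2JW_J(Q)\le w_r\kappa V(Q)$. Orthogonality of martingale differences,
Minkowski's inequality and $\sum_rw_r\le n$ give
\[
\Big(\E\Big(\sum_rI_r\xi_r\Big)^2\Big)^{1/2}
\le(1+\eta)\sqrt{n\bar A}+440\Lambda\ell^{3/2}.
\]
On $G$ every long run has $I_r=1$, and $|\hat\mu-\mu|\le1$ always. Therefore the
real algorithm has
\[
\err\le\frac{(1+\eta)\sqrt{n\bar A}+472\Lambda\ell^2}{(1-5\eta)n}+\sqrt{10}\,n^{-4}
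\le\frac{(1+\eta)^3}{1-5\eta}\sqrt{\frac vn}+C'\,\frac{KB_*\ell^4}{\eta n},
\]
with $C'$ absolute. Finally, $(1+\eta)^3/(1-5\eta)\le1+20\eta$ for $\eta\le1/20$,
and $B_*\le20\tau\log(Mn)$. The kernel $*$ was arbitrary and the algorithm does
not depend on it, so the theorem follows.
\end{proof}

\subsection{Consequences}

Taking $\eta=1/\log n$ leaves the algorithm with no tuning parameter, and gives
the following.

\begin{corollary}
\label{cor:hmc}
Let $\pi$ have a positive, continuously differentiable density on $\mathbb R^d$,
and take the HMC kernels of section~\ref{sec:setting} on any finite grid of pairs
$(\epsilon,L)$. Suppose that $0\le f\le1$, that $M<\infty$, and that at least one
grid point has $g_k>0$. Using at most $n$ leapfrog steps on average, the
algorithm achieves
\[
\limsup_{n\to\infty}\;n\,\E(\hat\mu-\mu)^2\le\min_{k:\,g_k>0}v_k .
\]
\end{corollary}

A geometrically ergodic reversible kernel has $g_k>0$ \citep{roberts97}.
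Conditions for geometric ergodicity of HMC are given by \citet{livingstone19} and
\citet{durmus20}. Here they are needed only at the setting with which we compare.

Two extensions follow easily. First, \citet{wang13} judge a sampler by its worst
coordinate. Given $d$ functions with values in $[0,1]$, take
$\ell=10\lceil\log_2(nd)\rceil$ and require every test and audit to be passed for
each function. All the lemmas apply to one function at a time, and the union
bound absorbs the factor $d$. Theorem~\ref{thm:main} then bounds the error for
each function, with $v_k$ the largest of the $d$ variances and $\log^4(nd)$ in
place of $\log^4n$.

Second, for unit costs the best kernel need not have a gap itself, provided that
some kernel does. Apply the theorem to
$P_k'=(1-\eta)P_k+\eta K^{-1}\sum_jP_j$. This kernel has gap at least
$\eta\max_jg_j/K$. Since $I-P_k'\succeq(1-\eta)(I-P_k)$, its asymptotic variance
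is at most $(\sigma_k^2+\eta\Var_\pi f)/(1-\eta)$. With $\eta=1/\log n$ we obtain
$\limsup_nn\,\E(\hat\mu-\mu)^2\le\min_k\sigma_k^2$, where the minimum now runs
over all $k$.

\section{Lower Bounds}
\label{sec:lower}

We now show what black-box tuning cannot do. All problems in this section have
unit costs, $M\le3$ and at most four states.

\subsection{The price of adaptation}
\label{sec:price}

On such problems, Theorem~\ref{thm:main} says that
\begin{equation}
\label{eq:oracle}
\err\le(1+\eta)\sqrt{v_k/n}+D\,\tau_k/n\qquad\text{for every $k$ with }g_k>0,
\end{equation}
with $D=O(K\eta^{-1}\log^5n)$. Only the logarithms can be improved. The reason is
that an efficient algorithm can spare only about $\eta n/K$ steps for a typical
kernel that looks inferior, and that kernel may be the only route to a rare part
of the space.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $K\ge2$,
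$\eta\in(0,1]$, $K/\eta\ge C$ and $n\ge CK^2/\eta^4$. Suppose that a black-box
algorithm with budget $n$ satisfies \eqref{eq:oracle} on all problems with $K$
unit-cost kernels, $M\le3$ and at most three states. Then $D\ge cK/\eta$.
\end{theorem}

\begin{proof}
We may assume $D\le K/\eta$.

\emph{An easy family.} Let $\mathcal X=\{0,1\}$, $f(y)=y$, $\pi=\Ber(p)$ with
$p\in[1/4,3/4]$, and let $\nu$ be the point mass at $0$. The kernel $P_1$ draws
from $\pi$. Every other kernel draws from $\pi$ with probability $1/2$, and
otherwise stays put. Inequality \eqref{eq:oracle} for $k=1$, together with
$K/(\eta n)\le\eta/(2\sqrt n)$, gives
\begin{equation}
\label{eq:easy}
\E_p(\hat\mu-p)^2\le\frac{1+8\eta}{4n}.
\end{equation}

Let $m(p)$ be the expected number of uses of $P_2,\dots,P_K$. A use of $P_1$
carries Fisher information $1/(p(1-p))$ about $p$. A use of another kernel
carries at most half as much, and a restart carries none. The whole experiment
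thus carries at most $(n-m(p)/2)/(p(1-p))$.

Give $p$ the squared-cosine prior on $|p-1/2|\le\sqrt\eta/4$. Its Fisher
information is at most $160/\eta$, and $p(1-p)\ge(1-\eta/4)/4$ on its support.
The van Trees inequality \citep{gill95} states that the prior mean of the squared
error is at least the reciprocal of the sum of the prior's information and the
mean information of the experiment. We apply it to the algorithm cut off after
$t$ actions, whose likelihood is a polynomial in $p$, and let $t\to\infty$. The
cut changes the mean squared error by at most $n/t$. With $\bar m$ the prior mean
of $m(p)$, we obtain
\[
\frac{4n}{1+8\eta}\le\frac{4(n-\bar m/2)}{1-\eta/4}+\frac{160}\eta .
\]
So $\bar m\le18\eta n+80/\eta\le20\eta n$. Hence there are $p$ and $k\ge2$ such
that, under $p$, the kernel $P_k$ is used at most $40\eta n/K$ times on average.
Fix this $p$ and $k$.

\emph{A hidden state.} Put $\delta=100/\sqrt n$ and $\tau=160\eta n\delta/K$. For
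large $C$ we have $\delta\le1/2$ and $\tau\ge2$. Add a state $2$ with $f(2)=1$.
The new target $\pi'$ gives it mass $\delta$, and equals $(1-\delta)\Ber(p)$ on
$\{0,1\}$. The mean becomes $\mu'=p+\delta(1-p)\ge p+\delta/4$. We keep $\nu$, so
that $M\le\sqrt8$.

Every kernel other than $P_k$ acts as before on $\{0,1\}$ and fixes state $2$.
With $\Pi'$ the kernel that draws from $\pi'$, redefine
\[
P_k=\frac1\tau\,\Pi'+\Big(\frac12-\frac1\tau\Big)P_1+\frac12\,I .
\]
All the kernels are reversible for $\pi'$. We have the decomposition
\[
f(y)-\mu'=(1-p)(\mathbf 1_{\{y=2\}}-\delta)+(y-p)\mathbf 1_{\{y\ne2\}} .
\]
The two terms span $L^2_0(\pi')$. They are eigenfunctions of $P_k$ with
eigenvalues $1-1/\tau$ and $1/2$, and have squared norms at most $\delta$ and
$1/4$. Thus $\tau_k=\tau$ and $v_k\le1+2\delta\tau$.

From a state in $\{0,1\}$, the old and new $P_k$ differ by $\delta/\tau$ in total
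variation. The two experiments can therefore be coupled to agree except with
probability $(\delta/\tau)\cdot40\eta n/K=1/4$. In the old one,
$|\hat\mu-p|\le\delta/8$ with probability at least $3/4$, by \eqref{eq:easy}. So
in the new one, $|\hat\mu-\mu'|\ge\delta/8$ with probability at least $1/2$, and
$\err\ge\delta/12$. Now \eqref{eq:oracle} yields
\[
\frac\delta{12}\le\frac2{\sqrt n}+2\sqrt{\frac{2\delta\tau}n}+\frac{D\tau}n
=\delta\left(\frac1{50}+2\sqrt{\frac{320\eta}K}+\frac{160\eta D}K\right).
\]
For large $C$ the middle term in the bracket is at most $1/50$. It follows that
$D\ge K/(3840\eta)$.
\end{proof}

In particular, the factor $1+\eta$ cannot be dropped. If \eqref{eq:oracle} held
with leading constant $1$, we could take $\eta=(CK^2/n)^{1/4}$ for large $n$, and
$D$ would have to grow at least like $K^{1/2}n^{1/4}$. This separates Markov
chains with unknown mixing times from the independent sources of
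\citet{neufeld14}.

\subsection{Finite adaptation, separate chains and fixed schedules}
\label{sec:restricted}

Our algorithm goes on switching kernels, lets different kernels act on the same
state, and reacts to what it sees. Each of these features is necessary.

\begin{theorem}
\label{thm:restricted}
There is an absolute constant $c>0$ such that the following holds for
$2\le K\le n$. For any black-box algorithm with budget $n$ of one of the types
below, there is a problem with $K$ unit-cost kernels and $M\le2$, in which one
kernel draws independently from $\pi$, and on which the stated bound holds.
\begin{enumerate}
\item[(a)] If after its first $m\ge1$ actions the algorithm uses only one of the
$K$ kernels, chosen at that time, then $\err\ge c/\sqrt m$, whatever $n$ is.
\item[(b)] If it changes kernel only at restarts, then $\err\ge c\sqrt{K/n}$.
\item[(c)] If its actions do not depend on its observations, then
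$\err\ge c\sqrt{K/n}$.
\end{enumerate}
\end{theorem}

On the same problems, Theorem~\ref{thm:main} with $\eta=1$ gives
$\err\le n^{-1/2}+O(Kn^{-1}\log^5n)$.

\begin{proof}
Each part compares two problems, with parameters $0$ and $\beta\in(0,1/4]$, whose
means differ by at least $\beta/2$. If the two outputs can be coupled to agree
with probability at least $1/8$, then the two mean squared errors sum to at least
$\beta^2/128$, and one problem has $\err\ge\beta/16$. We also use the bound
$\mathrm{KL}(\Ber(1/2)\,\|\,\Ber(1/2+\beta))\le4\beta^2$.

For (a) and (b), the state is $(z,y)\in\{0,1\}^2$ and $f(z,y)=y$. Under $\pi$,
the bit $z$ is fair and $y\mid z\sim\Ber(1/2+\beta z)$. Let
$\nu=\pi(\cdot\mid z=0)$. One kernel $P_*$ draws from $\pi$, and all the others
redraw $y$ given $z$. With parameter $0$, the observations are independent fair
bits, independent of the draws of $z$. The law of the actions then does not
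depend on which index is $*$.

(a) Choose $*$ so that, with parameter $0$, the algorithm settles on it with
probability at most $1/2$. Given the first $m$ actions and observations and the
kernel chosen, the current $z$ is either $0$ or a fair bit. Let $E$ be the event
that the algorithm settles on another kernel and that $z=0$ at this time. Then
$E$ has probability at least $1/4$.

Take $\beta=1/(12\sqrt m)$. The laws of the histories up to this time, including
the values of $z$, have relative entropy at most $4m\beta^2$. By Pinsker's
inequality they are within $1/8$ in total variation. So we can couple them to
agree, with $E$ occurring, with probability at least $1/8$. On that event $z$
stays at $0$ forever, even after restarts, and the two experiments continue
identically.

(b) Choose $*$ to be a kernel that, with parameter $0$, is used at most $n/K$
times on average. Since kernels change only at restarts, $z$ can equal $1$ only
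just after a use of $P_*$. By the chain rule, the two complete experiments have
relative entropy at most $4\beta^2n/K$. Take $\beta=\sqrt{K/n}/12$ and apply
Pinsker's inequality.

(c) Let $\mathcal X=\{0,1\}$, $f(y)=y$, $\pi=\Ber(1/2+\beta)$, and let $\nu$ be
the point mass at $0$. Some kernel is used at most $n/K$ times on average. Let it
draw from $\pi$, and let all the others be the identity. The calculation in (b)
applies.
\end{proof}

Part (a) gives a precise form to the warning of \citet{wang13} about finite
adaptation. It concerns settling on one kernel of the family, as an ordinary
warm-up phase does. It does not apply to settling on a mixture.

\section{Discussion and Conclusion}
\label{sec:conclusion}

Asymptotic variance is usually set aside as a tuning objective because a finite
run cannot rule out a slow mode. For a single kernel that objection is correct,
and it underlies Theorem~\ref{thm:restricted}(a). But matching the best kernel
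does not require identifying it. It is enough to keep it inside a mixture whose
other members look just as good over the time that the mixture takes to relax.
For reversible kernels and bounded functions, this brings the error within a
factor $1+\eta$ of the asymptotic error of any kernel with a gap, at an
additional price of order $K\tau_k/(\eta n)$ up to logarithms. In the range
covered by Theorem~\ref{thm:lower}, that price is unavoidable.

These results describe what is achievable in principle. The constants in
Algorithms~\ref{alg:trial} and~\ref{alg:main} were chosen to keep the proofs
short and are far too large for practical use, and we report no experiments. The
guarantee concerns an estimate of given functions, assembled from restarted runs,
rather than the law of a single chain. The lower bounds use small artificial
problems, so a method that exploits the structure of HMC may do better than a
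black-box one. Reversibility is used in Lemmas~\ref{lem:merge}
to~\ref{lem:audit}, and we do not know whether the same remainder is attainable
without it.

\end{document}
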